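\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\past}{\cZ^{\mathbb{Z}_-}}

\begin{document}

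\title{\textbf{Exact realization of fading memory filters by finite-dimensional analytic contractions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Kronecker's theorem, a linear filter has a finite-dimensional state-space realization exactly when its Hankel matrix has finite rank. A nonlinear version of this theorem is proved for discrete-time filters with bounded semi-infinite inputs. A filter is generated by a real analytic contraction on some $\RR^N$, with a linear readout, if and only if it is analytic, it has fading memory, and the Jacobians of its future outputs with respect to its past inputs have bounded rank. The realization is exact and holds on the whole input range. No invertibility, constant rank, or rate of forgetting is assumed. It follows that an analytic fading memory filter that can be approximated arbitrarily well by continuous recurrent networks of bounded state dimension, stable or not, is itself generated by an analytic contraction and forgets exponentially fast. The realization cannot in general be the canonical one, which is shown to have a finite-dimensional Lipschitz model but possibly no differentiable one. It is obtained instead from a Cauchy formula on a family of algebraic curves over the space of complexified inputs.
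\end{abstract}

\bigskip

\textbf{Key Words:} recurrent neural network, reservoir computing, realization theory, Hankel rank, Kronecker's theorem, fading memory, echo state property, contraction, canonicalization, analytic system.

\section{Introduction}

A recurrent network processes an input stream by updating a finite-dimensional state. In reservoir computing the update is usually a contraction in the state variable, since this guarantees both the echo state property and fading memory \cite{Jaeger}. Systems of this kind approximate every fading memory filter \cite{BoydChua, ESNuniversal}, provided that their dimension may grow with the required accuracy. It is natural to ask which filters need no such growth, and whether they can be recognized from their input/output behavior alone.

For linear filters the answer is Kronecker's theorem \cite{Kronecker, HoKalman}: a finite-dimensional realization exists if and only if the Hankel matrix has finite rank. If the impulse response is summable, then the minimal realization is also stable, and the impulse response decays exponentially.

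For nonlinear filters with semi-infinite inputs, Grigoryeva and Ortega \cite{GO} showed that input forgetting yields a unique {\bfi canonical realization}, whose states are the classes of pasts that cannot be told apart by any future experiment. That state space is an abstract quotient set. Their paper closes by asking what it looks like and when it is finite dimensional. Dar\'oczy, Ortega, Petreczky, and Rossmannek \cite{DOPR} have since proved that exponential uniform input forgetting characterizes the filters realized by contractive state-affine systems on Banach spaces. Finite-dimensional state-affine realizations and their stability are also understood \cite{SontagBounded, PORD}. However, the state-affine realization of an echo state network is in general infinite dimensional, so those results do not single out the filters that come from finite-dimensional nonlinear networks.

The candidate invariant has long been known. It is the maximal rank of the Jacobian of the future outputs with respect to the past inputs, which we call the {\bfi Hankel rank}. Its finiteness is necessary by the chain rule, and the problem is sufficiency. In continuous time, rank conditions do give analytic realizations, by theorems of Jakubczyk \cite{JakubczykCT} and Fliess \cite{Fliess}; see also Sussmann \cite{Sussmann}. That theory rests on the invertibility of flows, which makes the state space homogeneous. In discrete time, Jakubczyk \cite{JakubczykDT} obtained realizations under an invertibility hypothesis. Leontaritis and Billings \cite{LB} obtained recursive models near an equilibrium, assuming that the linearization already attains the Hankel rank. Without such hypotheses the rank can drop and the canonical state space can be singular. Sontag's theory of polynomial response maps \cite{SontagBook, Sontag2026} handles this by admitting state spaces more general than algebraic varieties.

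We show that {\it for analytic filters, fading memory replaces both invertibility and constant rank}. Analyticity means here that the filter extends boundedly and holomorphically to inputs in a fixed complex neighborhood of the input range. The paper contains the following results:
\begin{itemize}
\item An {\bfi Analytic Realization Theorem} (Theorem \ref{main}). A filter is generated by a real analytic contraction on a Euclidean space if and only if it is analytic, has fading memory, and has finite Hankel rank. The readout can be taken linear. We are not aware of an earlier proof of sufficiency, even for small inputs and without the requirement of stability.
\item An {\bfi inverse approximation theorem} (Corollary \ref{inverse}). An analytic fading memory filter that is a uniform limit of continuous systems of bounded dimension is exactly generated by an analytic contraction, and so forgets exponentially. Wang, Li, and Li \cite{WLL} deduce exponential decay of step responses for continuous-time targets that are stably approximated by networks with bounded weights and prescribed activations. Our hypothesis is of a different kind: it bounds the dimension and leaves the architecture, the weights, and the stability free.
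\item A {\bfi Factorization Theorem} (Theorem \ref{factorization}), on which both rest. The map that sends a past to all its future responses factors holomorphically through a finite-dimensional space, including at the points where its rank drops.
\end{itemize}

The proof of the Factorization Theorem borrows three ideas from complex and algebraic geometry. The first is Tougeron's implicit function theorem \cite{Tougeron}, which absorbs errors divisible by the square of a Jacobian. The second is the truncation of an arc modulo such a square, as in Drinfeld's proof \cite{Drinfeld} of the Grinberg--Kazhdan theorem on formal arcs \cite{GK}. The third is Bishop's use of differences of high powers \cite{Bishop}, which allows us to make the construction global.

Section \ref{setup} sets up the problem, Section \ref{theorems} derives the realization results from the Factorization Theorem, and Section \ref{prooffact} proves that theorem. Section \ref{canonical} shows that the canonical realization has a Lipschitz model but need not have a differentiable one, and that an analytic realization may need more dimensions than the Hankel rank. Section \ref{conclusions} lists some remaining questions.

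\section{Analytic filters with semi-infinite inputs}
\label{setup}

The input space is $\cZ=[-1,1]^d$ and the outputs are real. A causal and time-invariant filter is identified with its {\bfi functional} $H:\past\to\RR$, which gives the output at time zero. It has the {\bfi fading memory property (FMP)} when $H$ is continuous for the product topology. On $\past$ this agrees with the definition by weighted norms \cite{BoydChua, ESNuniversal}.

For a set $A$, let $A^*=\bigsqcup_{k\ge0}A^k$ be the set of finite {\bfi words}. The length of $w$ is written ${\rm len}(w)$, the empty word is $\emptyset$, and $uw$ is the concatenation in which $w$ is the more recent part. A word is identified with the semi-infinite sequence obtained by padding it on the left with zeros. Thus $H(w)$ is defined for $w\in\cZ^*$, and $H(0w)=H(w)$.

A {\bfi state-space system} $(\cX,F,h)$ is given by the equations
\begin{equation}
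\label{system}
x_t=F(x_{t-1},z_t),\qquad y_t=h(x_t),\qquad t\in\mathbb{Z}_-.
\end{equation}
It has the {\bfi echo state property (ESP)} when the state equation has exactly one solution for each input in $\past$. We write $F_w(x)$ for the state reached from $x$ after reading the word $w$.

\begin{definition}
An {\bfi analytic contraction} is a system $(\RR^N,F,h)$ such that $F$ is real analytic on a neighborhood of $\RR^N\times\cZ$, $h$ is real analytic, and for some $\lambda\in(0,1)$ and the Euclidean norm,
\[
\|F(x,z)-F(x',z)\|\le\lambda\|x-x'\|\quad\mbox{for all }x,x'\in\RR^N,\ z\in\cZ .
\]
\end{definition}

Every sufficiently large closed ball about the origin is invariant under such a system. By the contraction principle, each input has a unique bounded solution, and the functional of the system is $H({\bf z})=h(x_0)$. It {\bfi forgets exponentially}: for some constant $C$,
\begin{equation}
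\label{expforget}
|H({\bf u}w)-H({\bf u}'w)|\le C\lambda^{{\rm len}(w)}\quad\mbox{for all }{\bf u},{\bf u}'\in\past,\ w\in\cZ^* .
\end{equation}
Echo state networks with $\tanh$ activation, linear readout, and a connectivity matrix of operator norm less than one are analytic contractions.

\begin{definition}
\label{defanalytic}
A functional $H$ is {\bfi analytic} when there are an open neighborhood $\Omega_0$ of $\cZ$ in $\CC^d$ and a constant $M>0$ such that, for every $k$, the restriction of $H$ to $\cZ^k$ extends to a holomorphic function on $\Omega_0^k$ bounded by $M$. Its {\bfi Hankel rank} is the supremum of the ranks of the Jacobian matrices of the maps
\[
\cZ^k\ni u\longmapsto\big(H(ue_1),\dots,H(ue_j)\big),
\]
over all $k$ and $j$, all points $u\in\cZ^k$, and all words $e_1,\dots,e_j\in\cZ^*$.
\end{definition}

We always take $\Omega_0$ convex, so that the extensions are unique, and we denote them also by $H$.

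\begin{example}
\normalfont
Let $d=1$. A Volterra series whose kernels $h_j$ satisfy $\sum_jR^j\|h_j\|_{\ell^1}<\infty$ for some $R>1$ is analytic and has the FMP. This includes every linear functional $H({\bf z})=\sum_{j\ge0}\psi_jz_{-j}$ with $\psi\in\ell^1$, whose Hankel rank is the rank of the matrix $(\psi_{i+j})$. In particular, an analytic fading memory filter can forget arbitrarily slowly.
\end{example}

\begin{proposition}
\label{necessary}
The functional of an analytic contraction on $\RR^N$ is analytic, has the FMP, and has Hankel rank at most $N$.
\end{proposition}

\noindent\textbf{Proof.\ \ } Let $x^*$ be the fixed point of $F(\cdot,0)$. Then $H(ue)=h(F_e(F_u(x^*)))$, and the chain rule bounds the rank. By \eqref{expforget}, $H$ is a uniform limit of continuous functions of finitely many inputs, so it has the FMP.

Let $B$ be an invariant closed ball containing $x^*$. For small $\rho>0$, the maps $F$ and $h$ extend boundedly and holomorphically to the complex points $(x,z)$ with $x$ within $2\rho$ of $B$ and $z$ within $2\rho$ of $\cZ$. We can assume that $\|D_xF\|\le\lambda'<1$ and $\|D_zF\|\le C$ there, with $C\ge1$. Suppose that each letter of a complex word is within $(1-\lambda')\rho/C$ of the corresponding letter of a word in $\cZ^*$. By induction, the two trajectories from $x^*$ stay within $\rho$ of each other. This gives the required extensions. \quad $\blacksquare$

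\paragraph{The Hankel map.} From now on in this section, $H$ is analytic and has the FMP. For $\sigma>0$, the set $E_\sigma=\{\cos\zeta\mid|{\rm Im}\,\zeta|<\sigma\}$ is the interior of an ellipse with foci $\pm1$. Fix $\sigma$ with $E_{2\sigma}^d\subset\Omega_0$ and put $\Omega=E_\sigma^d$. We first extend fading memory to complex inputs.

\begin{lemma}
\label{complexforget}
The numbers $\varepsilon_k=\sup\{|H(ue)-H(e)|\mid u,e\in\Omega^*,\ {\rm len}(e)\ge k\}$ tend to zero.
\end{lemma}

\noindent\textbf{Proof of the Lemma.\ \ } The corresponding suprema $\varepsilon_k'$ over $\cZ^*$ tend to zero, because $H$ is uniformly continuous on the compact space $\past$. Write the scalar entries of $u$ and $e$ as $\cos(a_j+ib_j)$, with $a_j,b_j$ real and $|b_j|<\sigma$. If we replace them by $\cos(a_j+\zeta b_j)$, then $H(ue)-H(e)$ becomes a holomorphic function of $\zeta$ on the strip $0\le{\rm Im}\,\zeta\le2$. It is bounded by $2M$ on the strip and by $\varepsilon'_k$ on $\RR$. The three lines theorem at $\zeta=i$ gives $\varepsilon_k\le(2M\varepsilon_k')^{1/2}$. \quad $\blacktriangledown$

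\medskip

Let $\cB$ be the space of bounded functions $\beta:\Omega^*\to\CC$ that are holomorphic on each $\Omega^k$ and for which the seminorms
\[
\|\beta\|_k=\sup\{|\beta(e)|\mid{\rm len}(e)\ge k\}
\]
tend to zero. It is a Banach space for $\|\cdot\|=\|\cdot\|_0$, and the seminorms tend to zero uniformly on its compact subsets. Define the {\bfi Hankel map} $\Gamma:\Omega^*\to\cB$ and the shifts $S_v:\cB\to\cB$, $v\in\Omega^*$, by
\[
\Gamma(u)(e)=H(ue)-H(e),\qquad (S_v\beta)(e)=\beta(ve).
\]
The definitions give $\Gamma(\emptyset)=0$, $\Gamma(0u)=\Gamma(u)$, and
\begin{equation}
\label{cocycle}
\Gamma(uv)=\Gamma(v)+S_v\Gamma(u),\qquad\|S_v\beta\|\le\|\beta\|_{{\rm len}(v)},\qquad\|\Gamma(u)\|_k\le\varepsilon_k\le2M .
\end{equation}
This is a holomorphic version of the usual shift realization by a state-affine system \cite{SontagBounded, DOPR}.

\begin{lemma}
\label{hankel}
The Hankel map has the following properties:
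\begin{description}
\item[(i)] The maps $\Gamma:\Omega^k\to\cB$ and $\Omega^k\times\cB\ni(v,\beta)\mapsto S_v\beta\in\cB$ are holomorphic.
\item[(ii)] The closure $\cX_H$ of $\Gamma(\cZ^*)$ in $\cB$ is compact.
\item[(iii)] If $H$ has Hankel rank $n<\infty$, then $D\Gamma$ has rank at most $n$ at every point of every $\Omega^k$.
\end{description}
\end{lemma}

\noindent\textbf{Proof of the Lemma.\ \ (i)} Both maps are locally bounded and become holomorphic after evaluation at any word. By the Cauchy estimates their Taylor series converge in the norm of $\cB$.

\noindent{\bf (ii)} By \eqref{cocycle}, $\Gamma(\cZ^*)$ lies within distance $\varepsilon_k$ of the compact set $\Gamma(\cZ^k)$, for every $k$. It is therefore totally bounded.

\noindent{\bf (iii)} Linearly independent elements of $\cB$ remain independent after evaluation at suitable words. If the rank exceeded $n$, some minor of order $n+1$ of the Jacobian of $u\mapsto(H(ue_i))_{i\le n+1}$ would be nonzero for some complex $u,e_1,\dots,e_{n+1}$. This minor is holomorphic in all these words and vanishes when they belong to $\cZ^*$, so it vanishes identically. \quad $\blacktriangledown$

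\section{Realization Theorems}
\label{theorems}

Our main result says that the three necessary conditions of Proposition \ref{necessary} are also sufficient.

\begin{theorem}[Analytic realization of fading memory filters]
\label{main}
For a functional $H:\past\to\RR$, the following are equivalent:
\begin{description}
\item[(i)] $H$ is the functional of an analytic contraction $(\RR^N,F,h)$, for some $N\in\mathbb{N}$.
\item[(ii)] $H$ is analytic, has the fading memory property, and has finite Hankel rank.
\end{description}
In that case the system can be chosen with a linear readout and with the echo state property, that is, with no solutions other than the bounded ones.
\end{theorem}

The proof uses the next theorem, which is established in Section \ref{prooffact}. It provides an encoder $\Pi$ and a decoder $g$ that compress $\Gamma(uw)$, without loss, into finitely many numbers. The encoder reads the last $T$ inputs directly and sees the earlier past $u$ only through $\Gamma(u)$. This is what will make a recursive update possible.

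\begin{theorem}[Factorization of the Hankel map]
\label{factorization}
Let $H$ be analytic, with the FMP and finite Hankel rank. There exist $T\ge1$ and $\eta>0$ with $\varepsilon_T\le\eta/2$, an open neighborhood $W$ of $\cZ^T$ in $\Omega^T$, a convex open set $\cO$ in some $\CC^D$, and holomorphic maps
\[
\Pi:\cU\times W\longrightarrow\cO,\qquad g:\cO\longrightarrow\cB,\qquad\mbox{where }\ \cU=\{\beta\in\cB\mid\|\beta\|_T<\eta\},
\]
such that
\begin{equation}
\label{factor}
g\big(\Pi(\Gamma(u),w)\big)=\Gamma(uw)\quad\mbox{for all }u\in\Omega^*,\ w\in W.
\end{equation}
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{main}.\ \ } In view of Proposition \ref{necessary}, we assume {\bf (ii)} and construct the system. Take the objects of Theorem \ref{factorization}. By \eqref{cocycle}, $\|\beta\|_T\le\eta/2$ on $\cX_H$, so $\cK=\Pi(\cX_H\times\cZ^T)$ is a compact subset of $\cO$. Given $p\in\cZ^*$, pad it with zeros if necessary, write $p=uw$ with ${\rm len}(w)=T$, and set
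\[
\pi(p)=\Pi(\Gamma(u),w)\in\cK .
\]
This does not depend on the padding, and $g(\pi(p))=\Gamma(p)$. We proceed in four steps.

\medskip

\noindent{\bf (a) A recursion with a long lag.} Let $L>T$. For $e=aw\in\Omega^L$ with $w\in W$, and for $x\in\cO$, put
\[
G_L(x,e)=\Pi\big(\Gamma(a)+S_ag(x),\,w\big)
\]
whenever the first argument of $\Pi$ lies in $\cU$. This map is holomorphic on an open set. By \eqref{cocycle},
\begin{equation}
\label{recursion}
\pi(pe)=\Pi(\Gamma(pa),w)=G_L(\pi(p),e)\quad\mbox{for all }p\in\cZ^*,\ e\in\cZ^L .
\end{equation}
Identify $\CC^D$ with $\RR^{2D}$. As $\cO$ is convex and open, it contains a compact convex polytope $\Sigma$ with $\cK\subset{\rm int}\,\Sigma$, and a compact neighborhood $\Sigma'$ of $\Sigma$. Since $g(\Sigma')$ is compact in $\cB$,
\[
\sup_{x\in\Sigma',\ a\in\cZ^{L-T}}\|S_ag(x)\|\le\sup_{x\in\Sigma'}\|g(x)\|_{L-T}\longrightarrow0\quad\mbox{as }L\to\infty .
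\]
Hence $G_L$ is defined near $\Sigma'\times\cZ^L$ for large $L$. Because $\Pi$ is continuous and $\cX_H\times\cZ^T$ is compact, and then by the Cauchy estimates in $x$, we obtain
\begin{equation}
\label{small}
\sup_{\Sigma'\times\cZ^L}\|G_L(x,e)-\pi(e)\|\longrightarrow0,\qquad\sup_{\Sigma\times\cZ^L}\|D_xG_L\|\longrightarrow0 .
\end{equation}

\noindent{\bf (b) Passage to a Euclidean space.} Let $x^1,\dots,x^r$ be the vertices of $\Sigma$, and let $\phi$ be the gradient of $V(y)=\log\sum_i\exp\langle y,x^i\rangle$ on $\RR^{2D}$. The derivative $D\phi$ is the covariance matrix of a probability measure that charges every vertex, so it is bounded and positive definite. For $x\in{\rm int}\,\Sigma$, the function $V(y)-\langle y,x\rangle$ is strictly convex and coercive. Thus $\phi$ is a real analytic diffeomorphism of $\RR^{2D}$ onto ${\rm int}\,\Sigma$.

The derivative of $\phi^{-1}$ is bounded on a compact neighborhood of $\cK$ in ${\rm int}\,\Sigma$. By \eqref{small} we can fix $L$, and then by compactness of $\Sigma\times\cZ^L$ a number $b>1$, such that
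\[
G(y,e)=\phi^{-1}\big(G_L(\phi(y),e)\big)
\]
is real analytic near $\RR^{2D}\times(b\cZ)^L$, and on that set $G$ and $D_eG$ are bounded and $\|D_yG\|\le1/2$. With $Y=\phi^{-1}\circ\pi$, the identity \eqref{recursion} becomes $Y(pe)=G(Y(p),e)$.

\medskip

\noindent{\bf (c) The state map.} Take states $x=(y_1,\dots,y_L;s_1,\dots,s_{L-1})\in(\RR^{2D})^L\times(\RR^d)^{L-1}$ and define
\[
F(x,z)=\Big(G\big(y_L,(b\tanh s_{L-1},\dots,b\tanh s_1,z)\big),\,y_1,\dots,y_{L-1};\ {\rm artanh}(z/b),\,s_1,\dots,s_{L-2}\Big),
\]
where $\tanh$ and its inverse act on each component. Let $\mu=2^{-1/L}$. For two states $x,x'$ and a common input, the squared distance between the first blocks of their images is at most $\mu^L\|y_L-y_L'\|^2+C\sum_i\|s_i-s_i'\|^2$, for a constant $C>0$. Choose $B$ with $C\le B(\mu/2)^L$ and put
\[
\|x\|_*^2=\sum_{i=1}^L\mu^{i-1}\|y_i\|^2+B\sum_{i=1}^{L-1}(\mu/2)^i\|s_i\|^2 .
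\]
Adding the contributions of the shifted blocks gives $\|F(x,z)-F(x',z)\|_*^2\le\mu\|x-x'\|_*^2$. After rescaling the coordinates, $F$ is a Euclidean contraction. Along any solution of \eqref{system}, every block is a value of $G$ or of ${\rm artanh}(z/b)$. All solutions are therefore bounded, and the ESP holds.

\medskip

\noindent{\bf (d) The readout.} Set $h(x)=H(\emptyset)+{\rm Re}\,\big[g(\phi(y_1))(\emptyset)\big]$. This function is real analytic, bounded, and Lipschitz. Let ${\bf z}$ be an input with finitely many nonzero entries, and let $p_t\in\cZ^*$ be its past up to time $t$. By step {\bf (b)}, the solution for this input is
\[
x_t=\big(Y(p_t),\dots,Y(p_{t-L+1});\ {\rm artanh}(z_t/b),\dots,{\rm artanh}(z_{t-L+2}/b)\big).
\]
Its output is $h(x_0)=H(\emptyset)+\Gamma(p_0)(\emptyset)=H({\bf z})$. These inputs are dense in $\past$ and both functionals are continuous, so the system realizes $H$.

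To make the readout linear, append one state coordinate with update $\epsilon\,h(F(x,z))$ and read it out with the factor $1/\epsilon$. The new state map has Lipschitz constant at most $\big(\mu(1+\epsilon^2{\rm Lip}(h)^2)\big)^{1/2}$, which is less than one for small $\epsilon>0$. \quad $\blacksquare$

\begin{remark}
\normalfont
The theorem extends to outputs in $\RR^j$, by realizing each component and taking the product of the resulting systems.
\end{remark}

The rank condition is forced by approximability in a fixed dimension, with no regularity beyond continuity. Consequently, a finite state dimension is by itself enough to make an analytic fading memory filter contractive.

\begin{corollary}[Bounded dimension forces contraction]
\label{inverse}
Let $H$ be analytic, with the FMP, and let $N_0\in\mathbb{N}$. Suppose that for each $\epsilon>0$ there are a set $\cX\subset\RR^{N_0}$, a continuous map $F:\cX\times\cZ\to\cX$, a function $h:\cX\to\RR$, and a state $x^*\in\cX$ such that
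\[
|H(w)-h(F_w(x^*))|\le\epsilon\quad\mbox{for all }w\in\cZ^* .
\]
Then $H$ is the functional of an analytic contraction with linear readout. In particular, it satisfies \eqref{expforget} for some $\lambda<1$.
\end{corollary}

\noindent\textbf{Proof.\ \ } By Theorem \ref{main} it suffices to bound the Hankel rank by $N_0$. Suppose that it is larger. By the inverse function theorem, some map $f(u)=(H(ue_i))_{i\le N_0+1}$ is injective on a small $N_0$-dimensional sphere in some $\cZ^k$. Write $\bar u$ for the antipode of $u$ on this sphere, and let $a=\min_u\|f(u)-f(\bar u)\|_\infty>0$. For any system as in the statement, the Borsuk--Ulam theorem gives a point $u$ with $F_u(x^*)=F_{\bar u}(x^*)$. The system then has the same output at $ue_i$ and $\bar ue_i$ for every $i$, so $a\le2\epsilon$. This fails for small $\epsilon$. \quad $\blacksquare$

\section{Factorization of the Hankel map}
\label{prooffact}

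This section proves Theorem \ref{factorization}. Let $n$ be the Hankel rank. If $n=0$, then $\Gamma=0$ by Lemma \ref{hankel} and there is nothing to prove, so we assume $n\ge1$.

The plan is as follows. Where a certain Jacobian $\delta$ is nonzero, a vector $f$ of $n$ future outputs determines $\Gamma$ locally. Real inputs may lie on the set $\delta=0$. We therefore pass through each input a complex curve whose boundary avoids that set. The encoder replaces $f$ on this curve by a polynomial of bounded degree, and the decoder is a Cauchy integral over the boundary. The replacement causes no error, because the polynomial gives the exact values of $f$ along a deformed curve through the same input.

\paragraph{Coordinates and uniform constants.} In this section $|\cdot|$ is the maximum norm on finite-dimensional spaces. Choose $p\in\cZ^{T_0}$, words $e_1,\dots,e_n\in\cZ^*$, and $n$ scalar entries of $p$, such that the corresponding minor of the Jacobian of $u\mapsto(H(ue_i))_i$ is nonzero at $p$. Define $\ell:\cB\to\CC^n$ by $\ell\beta=(\beta(e_i))_i$.

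Let $T\ge T_0$, to be chosen below, and put $m=dT$. We call a constant {\bfi uniform} when it does not depend on $T$. Using a Riemann map in each scalar entry, identify $\Omega^T$ with the unit polydisc $\DD^m$ in such a way that the word $0\cdots0p$ becomes the origin. For the last $T_0$ letters we use the same maps for every $T$, and for all the other entries we use one fixed map. There is then a uniform $\theta<1$ such that
\[
\cZ^T\subset W:=\{w\in\CC^m\mid|w|<\theta\}.
\]
Number the coordinates so that the $n$ chosen entries come first. Fix uniform radii $\theta<r_0<r_1<r_2<r_3<1$, and let $\Delta=\{v\in\CC^m\mid|v|<r_3\}$.

For $\beta\in\cB$ with $\|\beta\|_T\le2M$ and $v\in\DD^m$, define
\[
f_\beta(v)=\ell\big(\Gamma(v)+S_v\beta\big),\qquad\delta_\beta(v)=\det\frac{\partial f_\beta}{\partial(v_1,\dots,v_n)}(v).
\]
For a word $u\in\Omega^*$ we write $f_u,\delta_u$ in place of $f_{\Gamma(u)},\delta_{\Gamma(u)}$, so that $f_u(v)=\ell\Gamma(uv)$. We have $|f_\beta|\le4M$ on $\DD^m$. By \eqref{cocycle} and the Cauchy estimates, there is a uniform $C_1$ such that
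\begin{equation}
\label{perturb}
|f_\beta-f_0|\le\|\beta\|_T,\qquad|\delta_\beta|\le C_1,\qquad|\delta_\beta-\delta_0|\le C_1\|\beta\|_T\qquad\mbox{on }\Delta .
\end{equation}
The number $\delta_0(0)$ is nonzero, and it does not depend on $T$ because $\Gamma(0u)=\Gamma(u)$.

We need four lemmas. The first combines Tougeron's argument with the rank hypothesis.

\begin{lemma}
\label{tube}
There are a uniform $\kappa>0$ and holomorphic maps $\Lambda_u:\Delta\times\{\xi\in\CC^n\mid|\xi|<\kappa\}\to\cB$, for $u\in\Omega^*$, with the following properties:
\begin{description}
\item[(i)] $\Lambda_u(v,0)=\Gamma(uv)$.
\item[(ii)] For $v\in\Delta$ and $y\in\CC^n$ with $|y-f_u(v)|<\kappa|\delta_u(v)|^2$, put
\[
\Psi_u(v,y)=\Lambda_u\left(v,\frac{y-f_u(v)}{\delta_u(v)^2}\right).
\]
Let $s\cdot u$ be the word $u$ with all its entries multiplied by $s$. If $\Psi_{s\cdot u}(v,y)$ is defined for every $s\in[0,1]$, then $\Psi_u(v,y)=\Psi_\emptyset(v,y)$.
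\end{description}
\end{lemma}

\noindent\textbf{Proof of the Lemma.\ \ } Regard $\CC^n$ as the span of the first $n$ coordinates of $\CC^m$. Let $J$ be the Jacobian matrix of $f_u$ in these coordinates at $v\in\Delta$, let $A$ be its adjugate, and write $\delta=\delta_u(v)$. For $\zeta\in\CC^n$ with $|\zeta|<(1-r_3)/2$, Taylor's formula with integral remainder gives
\[
f_u(v+\zeta)=f_u(v)+J\zeta+\sum_{i,j\le n}\zeta_i\zeta_j\,c_{ij}(u,v,\zeta),
\]
where the $c_{ij}$ are holomorphic and uniformly bounded. Substituting $\zeta=\delta Ax$ and using $JA=\delta I$, we obtain
\[
f_u(v+\delta Ax)=f_u(v)+\delta^2\big(x+B(u,v,x)\big).
\]
Here $B$ is holomorphic and $|B|\le C_2|x|^2$ for $x$ in a ball of uniform radius, with $C_2$ uniform. For a small uniform $\kappa$, the Cauchy estimates show that $B(u,v,\cdot)$ is $\frac12$-Lipschitz on $|x|\le2\kappa$. For $|\xi|<\kappa$, the iteration $x\mapsto\xi-B(u,v,x)$, started at zero, then converges uniformly to a solution $x(u,v,\xi)$ of $x+B=\xi$. The map $\Theta_u(v,\xi)=v+\delta A\,x(u,v,\xi)$ takes values in $\DD^m$, is holomorphic in $(u,v,\xi)$, and satisfies
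\begin{equation}
\label{tougeron}
f_u(\Theta_u(v,\xi))=f_u(v)+\delta_u(v)^2\xi,\qquad\Theta_u(v,0)=v .
\end{equation}
Define $\Lambda_u(v,\xi)=\Gamma\big(u\,\Theta_u(v,\xi)\big)$. Then {\bf (i)} holds, and $\Lambda_{0\cdot u}=\Lambda_\emptyset$.

For {\bf (ii)}, note that $s\cdot u\in\Omega^*$ because $\Omega$ is convex and contains zero. Put $\xi_s=(y-f_{s\cdot u}(v))/\delta_{s\cdot u}(v)^2$ and consider the smooth path of words $\gamma(s)=(s\cdot u)\,\Theta_{s\cdot u}(v,\xi_s)$. By \eqref{tougeron}, $\ell\Gamma(\gamma(s))=y$ for all $s$. Differentiating \eqref{tougeron} in $\xi$, and using $\delta_{s\cdot u}(v)\ne0$, shows that $\ell\circ D\Gamma$ has rank $n$ at $\gamma(s)$. By Lemma \ref{hankel}{\bf (iii)}, it has the same kernel as $D\Gamma$ there. The velocity $\gamma'(s)$ lies in this kernel, so $\Psi_{s\cdot u}(v,y)=\Gamma(\gamma(s))$ is constant in $s$. \quad $\blacktriangledown$

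\begin{lemma}
\label{circles}
There is a uniform $c>0$ with the following property. For each $\omega\in\CC^m$ with $|\omega_1|=\dots=|\omega_m|=1$, there is $r_\omega\in[r_0,r_1]$ such that $|\delta_0(\tau\omega)|\ge4c$ for all $\tau\in\CC$ with $|\tau|=r_\omega$.
\end{lemma}

\noindent\textbf{Proof of the Lemma.\ \ } Consider the holomorphic functions $\psi$ on the disc $|\tau|<r_3$ with $|\psi|\le C_1$ and $\psi(0)=\delta_0(0)$. This family does not depend on $T$, is compact by Montel's theorem, and contains the functions $\tau\mapsto\delta_0(\tau\omega)$. The quantity $\max_{r\in[r_0,r_1]}\min_{|\tau|=r}|\psi(\tau)|$ is continuous in $\psi$. It is positive because $\psi$ has finitely many zeros in $|\tau|\le r_1$. Take $4c$ to be its minimum. \quad $\blacktriangledown$

\medskip

Since $\kappa$, $c$, and $C_1$ are uniform, we can set
\begin{equation}
\label{eta}
\eta=\min\{2M,\ c/C_1,\ \kappa c^2/5\}
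\end{equation}
and then use Lemma \ref{complexforget} to {\it fix $T\ge T_0$ with $\varepsilon_T\le\eta/2$}. This determines $m$, $W$, and $\cU$. The remaining constants are allowed to depend on $T$.

\paragraph{A curve through every input.} For an integer $\nu\ge2$ and $w\in W$, consider the affine curve
\[
C_w=\{(v,\tau)\in\CC^m\times\CC\mid v_j^\nu=w_j^\nu+\tau^\nu,\ j=1,\dots,m\},
\]
which contains the point $(w,0)$. From now on $\omega$ ranges over the $m$-tuples of $\nu$-th roots of unity. Over $|\tau|>\theta$, the curve consists of $\nu^m$ disjoint sheets $v=v^\omega(w,\tau)$, where
\[
v_j^\omega(w,\tau)=\omega_j\tau\big(1+(w_j/\tau)^\nu\big)^{1/\nu}
\]
with the principal branch of the root. For large $\nu$, the outer parts of these sheets hardly depend on $w$.

\begin{lemma}
\label{degree}
The integer $\nu$ can be chosen so that the following hold for all $w,w'\in W$, all $\omega$, and all $\tau$ with $|\tau|=r_\omega$:
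\begin{description}
\item[(i)] $\theta^\nu+r_2^\nu<r_3^\nu$.
\item[(ii)] $|\delta_0(v^\omega(w,\tau))|\ge2c$ and $|f_0(v^\omega(w,\tau))-f_0(v^\omega(w',\tau))|\le\eta/2$.
\item[(iii)] If $P:\CC^m\to\CC^n$ is a polynomial of degree less than $\nu$ in each variable, and $|P(v^{\omega'}(w',\tau))|\le6M$ for every $\omega'$, then $|P(v^\omega(w,\tau))-P(v^\omega(w',\tau))|\le\eta/2$.
\end{description}
\end{lemma}

\noindent\textbf{Proof of the Lemma.\ \ } Each property holds for all large $\nu$. This is clear for {\bf (i)}. We have $|v^\omega(w,\tau)-\tau\omega|=O((\theta/r_0)^\nu)$ uniformly in $w,\omega,\tau$. So {\bf (ii)} follows from Lemma \ref{circles} and the uniform continuity of $f_0$ and $\delta_0$ on $\overline\Delta$.

For {\bf (iii)}, write $P=\sum_\alpha P_\alpha v^\alpha$ with $\alpha\in\{0,\dots,\nu-1\}^m$. Averaging $(\omega')^{-\alpha}P(v^{\omega'}(w',\tau))$ over $\omega'$ shows that each term $P_\alpha v^\alpha$ has norm at most $6M$ at $v^\omega(w',\tau)$. Replacing $w'$ by $w$ multiplies that term by
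\[
\prod_{j=1}^m\frac{(1+(w_j/\tau)^\nu)^{\alpha_j/\nu}}{(1+(w'_j/\tau)^\nu)^{\alpha_j/\nu}}=1+O\big((\theta/r_0)^\nu\big).
\]
The total change is $O(\nu^m(\theta/r_0)^\nu)$, which tends to zero since $m$ is fixed. \quad $\blacktriangledown$

\medskip

Fix such a $\nu$. By {\bf (i)}, $v\in\Delta$ at every point of $C_w$ with $|\tau|\le r_2$. We now cut each sheet at its own radius and define the compact set
\[
R_w=\{(v,\tau)\in C_w\mid|\tau|\le r_0\}\ \cup\ \bigcup_\omega\{(v^\omega(w,\tau),\tau)\mid r_0\le|\tau|\le r_\omega\}.
\]
Its boundary $\partial R_w$ in $C_w$ consists of the circles $|\tau|=r_\omega$, one on each sheet, oriented counterclockwise. The use of separate radii is what gives a lower bound for $\delta_0$ on the boundary that does not deteriorate with $T$. For every $w\in W$, an integral over $\partial R_w$ means the sum over $\omega$ of the integrals over $|\tau|=r_\omega$ with $v=v^\omega(w,\tau)$. These contours do not depend on $w$, and $v^\omega$ is holomorphic in $w$.

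Let $\cE=\bigcup_{w\in W}\partial R_w$. By Lemma \ref{degree}{\bf (ii)}, \eqref{perturb}, and \eqref{eta},
\begin{equation}
\label{good}
|\delta_\beta(v)|\ge c\quad\mbox{for all }(v,\tau)\in\cE,\ \beta\in\cU .
\end{equation}
If $(v,\tau)\in\cE$ and $|y-f_0(v)|<4\eta$, then $|y-f_u(v)|<5\eta\le\kappa|\delta_u(v)|^2$ for every $u\in\Omega^*$. Lemma \ref{tube}{\bf (ii)} therefore gives
\begin{equation}
\label{independent}
\Psi_u(v,y)=\Psi_\emptyset(v,y)\quad\mbox{whenever }u\in\Omega^*,\ (v,\tau)\in\cE,\ |y-f_0(v)|<4\eta .
\end{equation}
Thus, on the boundary, one decoding rule serves for all remote pasts $u$.

Call $w\in W$ {\bfi generic} if $w_1^\nu,\dots,w_m^\nu$ are distinct and nonzero. Generic points are dense in $W$. Put
\[
\chi(v,w)=\prod_{j=1}^m\Big(\frac1\nu\sum_{l=0}^{\nu-1}(w_j/v_j)^l\Big).
\]

\begin{lemma}
\label{cauchy}
For generic $w$, the set $R_w$ is a compact bordered Riemann surface, each of whose components has nonempty boundary. Every $\cB$-valued function $\psi$ that is holomorphic near $R_w$ in $C_w$ satisfies
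\[
\psi(w,0)=\frac1{2\pi i}\int_{\partial R_w}\psi(v,\tau)\,\chi(v,w)\,\frac{d\tau}\tau .
\]
\end{lemma}

\noindent\textbf{Proof of the Lemma.\ \ } At a point of $C_w$, at most one of the $m+1$ coordinates vanishes. By the implicit function theorem $C_w$ is smooth there, and the vanishing coordinate, or $\tau$ if there is none, is a local parameter. An affine curve has no compact components, which gives the first claim.

At a point with $v_j=0$ we have $d\tau=(v_j/\tau)^{\nu-1}dv_j$, and this cancels the pole of $\chi$. The points with $\tau=0$ are $v=(\omega_jw_j)_j$. There $\chi$ equals one if $\omega=(1,\dots,1)$ and zero otherwise. So the only pole of the form $\chi\,d\tau/\tau$ is a simple one at $(w,0)$, with residue one. Apply the residue theorem after composing $\psi$ with an arbitrary continuous linear functional. \quad $\blacktriangledown$

\medskip

\noindent\textbf{Proof of Theorem \ref{factorization}.\ \ } We construct $\Pi$, $\cO$, and $g$, and then verify \eqref{factor}.

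\medskip

\noindent{\bf (a) The zeros of the Jacobian.} For $(\beta,w)\in\cU\times W$ and $j\ge0$, let
\[
t_j(\beta,w)=\frac1{2\pi i}\int_{\partial R_w}\tau^j\,\frac{d\delta_\beta}{\delta_\beta}.
\]
By \eqref{good} these functions are holomorphic. The function $t_0$ is a sum of winding numbers, so it is a constant integer $k$ on the connected set $\cU\times W$. For generic $w$, the argument principle shows that $k$ is the number of zeros of $\delta_\beta$ on $R_w$, and that $t_j$ is the sum of $\tau^j$ over those zeros, counted with multiplicity.

Let $q=q_{\beta,w}$ be the monic polynomial of degree $k$ in $\tau$ whose roots have the power sums $t_1,\dots,t_k$, with $q=1$ if $k=0$. By Newton's identities its coefficients are holomorphic on $\cU\times W$. For generic $w$, its roots are the $\tau$-coordinates of the zeros of $\delta_\beta$ on $R_w$, repeated according to multiplicity. Hence
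\begin{equation}
\label{divides}
q(\tau)/\delta_\beta(v)\ \mbox{ is holomorphic near $R_w$ in $C_w$, for generic }w .
\end{equation}
By continuity, the roots of $q$ lie in $|\tau|\le r_1$ for all $w\in W$.

\medskip

\noindent{\bf (b) Polynomial interpolation on the curve.} Group the Taylor series of $f_\beta$ according to the exponents modulo $\nu$:
\[
f_\beta(v)=\sum_{\alpha\in\{0,\dots,\nu-1\}^m}v^\alpha f_{\beta,\alpha}(v_1^\nu,\dots,v_m^\nu).
\]
The functions $f_{\beta,\alpha}$ are holomorphic on $\DD^m$ and depend holomorphically on $\beta$. Averaging over roots of unity and applying the maximum principle bounds them by $4Mr_3^{-m\nu}$ on the polydisc of radius $r_3^\nu$. Put $a_\alpha(\tau)=f_{\beta,\alpha}(w_1^\nu+\tau^\nu,\dots,w_m^\nu+\tau^\nu)$. By Lemma \ref{degree}{\bf (i)}, $a_\alpha$ is holomorphic near the disc $|\tau|\le r_2$ and obeys the same bound on it. Over that disc, $f_\beta(v)=\sum_\alpha v^\alpha a_\alpha(\tau)$ on $C_w$.

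For an integer $K\ge1$, let $Q(\tau)=\tau^Kq(\tau)^2$. The remainder of $a_\alpha$ upon division by $Q$ is
\[
P_\alpha(\tau)=\frac1{2\pi i}\int_{|s|=r_2}\frac{a_\alpha(s)}{Q(s)}\,\frac{Q(s)-Q(\tau)}{s-\tau}\,ds .
\]
It is a polynomial of degree less than $K+2k$, with coefficients that are holomorphic in $(\beta,w)$, and
\begin{equation}
\label{remainder}
a_\alpha(\tau)-P_\alpha(\tau)=\frac{Q(\tau)}{2\pi i}\int_{|s|=r_2}\frac{a_\alpha(s)}{Q(s)(s-\tau)}\,ds,\qquad|\tau|<r_2 .
\end{equation}
For $|\tau|\le r_1$ and $|s|=r_2$ we have $|Q(\tau)/Q(s)|\le(r_1/r_2)^K\big(2/(r_2-r_1)\big)^{2k}$. We can therefore fix $K$, independently of $(\beta,w)$, so that $P_{\beta,w}(v,\tau)=\sum_\alpha v^\alpha P_\alpha(\tau)$ satisfies
\begin{equation}
\label{close}
|P_{\beta,w}(v,\tau)-f_\beta(v)|\le\eta\quad\mbox{on }C_w\cap\{|\tau|\le r_1\}.
\end{equation}

\noindent{\bf (c) The encoder and the decoder.} Let $\cP$ be the finite-dimensional space of $\CC^n$-valued polynomials of degree less than $\nu$ in each $v_j$ and less than $K+2k$ in $\tau$. Define
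\[
\cO=W\times\Big\{P\in\cP\ \Big|\ \sup_{(v,\tau)\in\cE}|P(v,\tau)-f_0(v)|<4\eta\Big\},\qquad\Pi(\beta,w)=(w,P_{\beta,w}).
\]
The set $\cO$ is convex, and it is open in $\CC^m\times\cP\cong\CC^D$ because $\cE$ is bounded. The map $\Pi$ is holomorphic by step {\bf (b)}.

We check that $\Pi$ takes values in $\cO$. Let $P=P_{\beta,w'}$. Take a point of $\cE$, say $v=v^\omega(w,\tau)$ with $|\tau|=r_\omega$, and put $v'=v^\omega(w',\tau)$. By \eqref{close}, $|P|\le4M+\eta\le6M$ at all points of $C_{w'}$ over $\tau$. So Lemma \ref{degree}{\bf (iii)} applies to $P(\cdot,\tau)$. Together with \eqref{close}, \eqref{perturb}, and Lemma \ref{degree}{\bf (ii)}, it gives
\begin{align*}
|P(v,\tau)-f_0(v)|&\le|P(v,\tau)-P(v',\tau)|+|P(v',\tau)-f_\beta(v')|+|f_\beta(v')-f_0(v')|+|f_0(v')-f_0(v)|\\
&\le\eta/2+\eta+\eta+\eta/2=3\eta .
\end{align*}
For $(w,P)\in\cO$ define
\begin{equation}
\label{decoder}
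g(w,P)=\frac1{2\pi i}\int_{\partial R_w}\Psi_\emptyset\big(v,P(v,\tau)\big)\,\chi(v,w)\,\frac{d\tau}\tau .
\end{equation}
The integrand is defined by \eqref{independent}. On each circle it is jointly continuous in $(w,P,\tau)$ and holomorphic in $(w,P)$. Hence $g:\cO\to\cB$ is holomorphic.

\medskip

\noindent{\bf (d) Decoding is exact.} Let $u\in\Omega^*$, let $w$ be generic, and put $P=P_{\Gamma(u),w}$. Consider on $C_w$ the function
\[
\xi(v,\tau)=\frac{P(v,\tau)-f_u(v)}{\delta_u(v)^2}.
\]
By \eqref{remainder}, its numerator is $\tau^Kq(\tau)^2$ times a holomorphic function. By \eqref{divides}, $\xi$ is therefore holomorphic near $R_w$, and $\xi(w,0)=0$ because $K\ge1$. On $\partial R_w$ we have $|\xi|\le\eta/c^2<\kappa$, by \eqref{close}, \eqref{good}, and \eqref{eta}. The maximum principle gives the same bound on $R_w$. It follows that
\[
\psi(v,\tau)=\Lambda_u\big(v,\xi(v,\tau)\big)
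\]
is holomorphic near $R_w$, and $\psi(w,0)=\Gamma(uw)$ by Lemma \ref{tube}{\bf (i)}. On $\partial R_w$, the definition of $\Psi_u$ and \eqref{independent} give
\[
\psi(v,\tau)=\Psi_u\big(v,P(v,\tau)\big)=\Psi_\emptyset\big(v,P(v,\tau)\big).
\]
Comparing Lemma \ref{cauchy} with \eqref{decoder}, we obtain $g(w,P)=\Gamma(uw)$. This proves \eqref{factor} for generic $w$. Both sides are continuous in $w$, so it holds on all of $W$. \quad $\blacksquare$

\section{Regularity and canonicalization}
\label{canonical}

In the linear theory the finite-dimensional realization is the canonical one, and its dimension is the Hankel rank. We now examine how much of this survives for nonlinear filters.

Two inputs ${\bf z},{\bf z}'\in\past$ are {\bfi Nerode equivalent} when $H({\bf z}e)=H({\bf z}'e)$ for all $e\in\cZ^*$. A realization is {\bfi observable} when Nerode equivalent inputs lead to the same state. The canonical realization of \cite[Theorem 3.2]{GO} has the equivalence classes as states and concatenation as state map.

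Let $H$ be analytic with the FMP. By \eqref{cocycle}, the limit $\Gamma({\bf z})=\lim_k\Gamma(z_{-k}\cdots z_0)$ exists uniformly and defines a continuous map of $\past$ onto $\cX_H$. By the identity theorem, its fibers are the Nerode classes. The canonical realization is thus the system on $\cX_H$ with
\begin{equation}
\label{canonicalsystem}
F(\beta,z)=\Gamma(z)+S_z\beta,\qquad h(\beta)=H(\emptyset)+\beta(\emptyset).
\end{equation}
Both maps are Lipschitz, by \eqref{cocycle} and the Cauchy estimates. When the rank is finite, finitely many future outputs serve as Lipschitz coordinates for this system.

\begin{proposition}[Lipschitz canonical realization]
\label{lipschitz}
Let $H$ satisfy the equivalent conditions of Theorem \ref{main}. There are words $e_1,\dots,e_j\in\cZ^*$ such that $\beta\mapsto(\beta(e_1),\dots,\beta(e_j))$ is a bi-Lipschitz embedding of $\cX_H$ in $\RR^j$. The canonical realization is therefore isomorphic to a Lipschitz system on a compact subset of $\RR^j$.
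\end{proposition}

\noindent\textbf{Proof.\ \ } We use the following consequence of Cartan's theorem on division with bounds \cite[Chapter II, Section D]{GR}. Let $d_1,\dots,d_r$ be holomorphic on a neighborhood $U$ of a point. Then there are a smaller neighborhood $U'$ and a constant $C$ such that $|\psi|\le C\,(\sup_U|\psi|)\max_i|d_i|$ on $U'$, for every bounded holomorphic $\psi$ on $U$ whose germ at the point lies in the ideal $(d_1,\dots,d_r)$.

Take $g$ and $\cK$ as in the proof of Theorem \ref{main}. The compact set $g(\cK)$ contains $\Gamma(\cZ^*)$ and hence $\cX_H$. For $e\in\Omega^*$, put $d_e(x,x')=g(x)(e)-g(x')(e)$. These functions are locally bounded on $\cO\times\cO$, uniformly in $e$. Fix a point of $\cK\times\cK$, and let $\mathfrak m$ be the maximal ideal of the ring of holomorphic germs there. This ring is Noetherian, so the ideal $I$ generated by the $d_e$ with $e\in\cZ^*$ is generated by finitely many of them.

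For each $l$, the class of $d_e$ modulo $I+\mathfrak m^l$ lies in a finite-dimensional space, is holomorphic in $e$, and vanishes for $e\in\cZ^*$. It therefore vanishes for all $e\in\Omega^*$. By Krull's intersection theorem, every $d_e$ belongs to $I$. The result quoted above now gives $\|g(x)-g(x')\|\le C'\max_i|d_{e_i}(x,x')|$ near the chosen point. Finitely many such neighborhoods cover $\cK\times\cK$, and we collect the words that they use. The reverse inequality holds with constant one. \quad $\blacksquare$

\medskip

The next two examples show why the realization in Theorem \ref{main} has to carry redundant states.

\begin{example}
\label{noC1}
\normalfont
{\bf Canonicalization can destroy differentiability.} Let $d=2$, write $z_t=(a_t,b_t)$, and let
\[
H({\bf z})=a_{-1}\exp(b_{-1}b_0).
\]
This is an entire function of finitely many inputs, so it satisfies the conditions of Theorem \ref{main}. Suppose that it has an observable realization on a subset of $\RR^N$, where $F$ and $h$ are restrictions of $C^1$ maps. Let $x^*$ be the state of the zero input and put $x(a,b)=F(x^*,(a,b))$. The one-letter words $(0,b)$ are all Nerode equivalent, so $x(0,b)=x^*$. Differentiating the identity $a\exp(bs)=h\big(F(x(a,b),(0,s))\big)$ at $a=0$ gives
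\[
\exp(bs)=D\big(h\circ F_{(0,s)}\big)(x^*)\ \partial_ax(0,b),\qquad b,s\in[-1,1].
\]
The functions $b\mapsto\exp(bs)$ would then span a space of dimension at most $N$, which is false. So ``Lipschitz'' cannot be replaced by ``$C^1$'' in Proposition \ref{lipschitz}, in any dimension.
\end{example}

\begin{example}
\label{extra}
\normalfont
{\bf The dimension can exceed the Hankel rank.} Let $d=5$, write $z_t=(a_t,b_t,c_t)\in\RR^2\times\RR^2\times\RR$, and let
\[
H({\bf z})=c_0+\langle a_{-1},a_0\rangle\langle b_{-1},b_0\rangle .
\]
The present and future outputs depend on the past exactly through $H({\bf z})$ and $a_0\otimes b_0$. The map $(a,b)\mapsto a\otimes b$ has maximal rank three, so the Hankel rank is four. Suppose that there is a $C^2$ realization on $\RR^4$, and put $x(a,b,c)=F(x^*,(a,b,c))$. Each component of $\Phi(a,b,c)=(a\otimes b,c)\in\RR^5$ is a present or future output, so $\Phi=\gamma\circ x$ for a $C^2$ map $\gamma:\RR^4\to\RR^5$.

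Where $a,b\neq0$, the kernel of $D\Phi$ is spanned by $(a,-b,0)$, and it contains the nonzero kernel of $Dx$. Hence $(\partial_ax)\,a=(\partial_bx)\,b$ identically. Differentiating at the origin gives $\partial_ax(0)=\partial_bx(0)=0$. By the chain rule, the four mixed second derivatives of $\Phi$ in $a$ and $b$ at the origin, together with $\partial_c\Phi(0)$, lie in the range of $D\gamma(x^*)$. These five vectors form a basis of $\RR^5$, a contradiction.
\end{example}

The last example concerns the hypotheses of Theorem \ref{main}.

\begin{example}
\normalfont
{\bf Analyticity must be uniform in the length of the input.} Let $d=1$, $\cX=[0,1]$, $h(x)=x$, and
\[
F(x,z)=z^2+(1-z^2)\frac{x}{1+x}.
\]
Since $|F(x,z)-F(x',z)|\le|x-x'|/(1+|x-x'|)$, any $k$ steps shrink $\cX$ to diameter at most $1/(k+1)$. The system has the ESP, and its functional has the FMP, is real analytic on every $\cZ^k$, and has Jacobians of rank at most one. However, $H(\emptyset)=0$, while the input $1$ followed by $k$ zeros has output $1/(k+1)$. So \eqref{expforget} fails, and the filter is not generated by any analytic contraction. The uniformity in $k$ in Definition \ref{defanalytic} cannot be dropped.
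\end{example}

\section{Conclusions}
\label{conclusions}

We have characterized the filters generated by finite-dimensional analytic contractions through three input/output properties: analyticity, fading memory, and finite Hankel rank (Theorem \ref{main}). Among analytic fading memory filters, the contractivity that is customary in reservoir computing excludes nothing that a continuous finite-dimensional system can realize, or approximate in a fixed dimension (Corollary \ref{inverse}). For these filters the canonical realization of \cite{GO} is a Lipschitz system on a compact subset of a Euclidean space (Proposition \ref{lipschitz}), but differentiability may require giving up observability (Example \ref{noC1}).

Several questions remain open:
\begin{itemize}
\item {\bfi The least dimension of an analytic realization.} The dimension produced by our proof is large. It depends on the rate of forgetting and on the number of zeros of a Jacobian along the curves $R_w$. Example \ref{extra} shows that the least dimension can exceed the Hankel rank. We do not know whether it is bounded by a function of that rank.
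\item {\bfi Smooth filters.} The construction uses Cauchy integrals in an essential way. We do not know a corresponding characterization of the filters generated by $C^\infty$ or Lipschitz contractions.
\item {\bfi Realization from data.} The encoder and the decoder are explicit in terms of the holomorphic extension of $H$. Estimating them from finitely many real observations would give a nonlinear counterpart of the Ho--Kalman algorithm.
\end{itemize}

\end{document}
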